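# Optimal Rates for Private Compressed Learning by Directional Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections make high-dimensional data cheaper to store and transmit. We ask: *how accurately can a generalized linear model be fitted under pure differential privacy when only projected features are available?* For a constraint set of Gaussian width $w$, Kasiviswanathan and Jin (2016) obtained excess empirical risk $\tilde O(w^{2/3}/(\epsilon n)^{1/3})$. We improve this bound for every convex set, in terms of the number of bits needed to describe a point of the set accurately along any one fixed direction. With $m$ Gaussian measurements, the risk is $O((w+1)/\sqrt m+R)$, where $R=w/\sqrt{\epsilon n}$ in general, $R=(w\sqrt{\log N}/\epsilon n)^{2/3}$ for any polytope with $N$ vertices, and $R=\tilde O((p/\epsilon n)^{3/4})$ for the trace-norm ball of $p\times p$ matrices. For smooth losses the last two exponents become $4/5$ and $6/7$. These rates are attained in polynomial time, and we prove that every exponent is optimal.

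## 1. Introduction

In *compressed learning*, each feature vector is replaced by a few random linear measurements before the learner sees it. The learner must still return a model for the original features. When the records are sensitive, that model should also satisfy *differential privacy* (Dwork et al., 2006). This paper studies the combined cost of the two requirements in *empirical risk minimization* (ERM).

Let $\mathcal C\subseteq\mathbb R^d$ be compact and convex, and let $\ell$ be convex and Lipschitz in its first argument. A dataset $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ defines the generalized linear objective
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(\langle\mathbf x_i,\theta\rangle;y_i).$$
The *excess risk* of an output $\theta^{\rm priv}\in\mathcal C$ is $\mathcal L(\theta^{\rm priv})-\min_{\mathcal C}\mathcal L$. Throughout, $\nu=\epsilon n$ and $w$ is the Gaussian width of $\mathcal C$.

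With uncompressed data, the worst-case excess risk under $\epsilon$-differential privacy has order $\min\{1,d/\nu\}$ (Bassily et al., 2014). Kasiviswanathan and Jin (2016, Theorem 3.11) replaced the dimension by the width. Using only compressed data, they obtained $\tilde O((w^2/\nu)^{1/3})$ under $\epsilon$-privacy and $\tilde O(\sqrt{w/\nu})$ under $(\epsilon,\delta)$-privacy. For smooth losses on the $L_1$-ball and uncompressed data, later work reached $\tilde O(\nu^{-1/2})$ under $\epsilon$-privacy (Asi et al., 2021; Lin et al., 2025).

**Compressed Learning Problem Formulation.** We use the model of Kasiviswanathan and Jin. A subgaussian matrix $\Phi\in\mathbb R^{m\times d}$ is drawn independently of the data. The algorithm receives $\Phi$ and the pairs $(\Phi\mathbf x_i,y_i)$. It must be private for every $\Phi$, and its output is evaluated on the original objective $\mathcal L$.

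| Constraint set | Best earlier bound known to us | Lipschitz loss | Smooth loss |
|---|---|---|---|
| Arbitrary | $(w^2/\nu)^{1/3}$ | $w/\sqrt\nu$ | $w/\sqrt\nu$ |
| Polytope with $N$ vertices | $(w^2/\nu)^{1/3}$; $\nu^{-1/2}$ for smooth losses on the $L_1$-ball | $(w\sqrt{\log N}/\nu)^{2/3}$ | $(w\sqrt{\log N}/\nu)^{4/5}$ |
| Trace-norm ball in $\mathbb R^{p\times p}$ | $\min\{(p/\nu)^{1/3},p^2/\nu\}$ | $(p/\nu)^{3/4}$ | $(p/\nu)^{6/7}$ |

*Table 1. Excess risk under $\epsilon$-differential privacy. The last two columns are proved here, and compression adds $(w+1)/\sqrt m$ to them. Logarithms are suppressed only in the earlier bounds and the last row.*

**Our Contributions.**

(a) *Compressed learning.* We give a mechanism for every convex set (Theorem 3.7). It solves the compressed problem with Gaussian noise and then rounds the solution to $k$ bits. Pure privacy then costs $w\sqrt k/\nu$. Each record examines the model along a single direction, so the rounding error need only be small along each fixed direction. Its Euclidean norm may be much larger. On a polytope, for instance, an average of $s$ vertices achieves directional error $O(1/s)$, although the best Euclidean error can be of order $1/\sqrt s$.

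(b) *Optimality.* We determine the worst-case minimax risk up to constants, jointly in $n$, $\epsilon$, $m$, the width, the number of vertices and the smoothness, in the range given in Corollary 4.4. The trace-norm rates are tight up to a logarithm. On every convex set, an accurate private algorithm can exist only if a short directional description does (Theorem 4.1).

(c) *Traditional learning.* The bounds also hold for uncompressed data. There they go below the rate achievable for general convex Lipschitz losses (Section 5).

**Other Related Work.** Width bounds under $(\epsilon,\delta)$-privacy appear in Talwar et al. (2014) and Su et al. (2023). Arora et al. (2022) apply random projections to unconstrained generalized linear models. Nikolov (2023) and Chen et al. (2026) obtain pure privacy through low-dimensional linear sketches.

Several of our ingredients are known. Mixing a finite output with the uniform distribution removes a small $\delta$ (see Blocki et al., 2022), and Lin et al. (2025) develop such purification for ERM. Our optimizer uses Gaussian smoothing (Abernethy et al., 2014) with random playout (Rakhlin et al., 2012). Our three quantizers build, respectively, on:

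- estimation from one-bit measurements (Plan et al., 2017; Baraniuk et al., 2017);
- halving by discrepancy (Lovász et al., 1986; Dwivedi & Mackey, 2021; Reis & Rothvoss, 2022);
- the deflate-then-sample idea of Hutch++ (Meyer et al., 2021).

The privacy lower bounds use packing (Hardt & Talwar, 2010) and the link between pure privacy and short representations (Beimel et al., 2013; Feldman & Xiao, 2014). Our contribution is the connection between directional quantization and private ERM, the resulting rates, and the instances that show them to be tight.

## 2. Preliminaries

**Notation and Data Normalization.** The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices, and $\|\cdot\|_*$ is the trace norm. The symbols $\lesssim$, $O$ and $\Omega$ hide absolute constants. Logarithms are natural unless marked otherwise. We assume that

- $0<\epsilon\le1$ and $\nu\ge1$;
- $\|\mathbf x_i\|\le1$, $|y_i|\le1$, and $\mathcal C$ lies in the unit ball;
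- $\ell(\cdot;y)$ is convex and 1-Lipschitz on $\mathbb R$.

Other radii and Lipschitz constants follow by rescaling. A loss is *$H$-smooth* if its derivative is $H$-Lipschitz. We take $H\in[1,\infty]$, where $H=\infty$ imposes no condition.

The Gaussian width of $S$ is $w(S)=\mathbb E\sup_{\mathbf a\in S}\langle\mathbf g,\mathbf a\rangle$ for a standard Gaussian vector $\mathbf g$. We write $w=w(\mathcal C)$ and $\Delta=\operatorname{diam}(\mathcal C)$. The rows of $\sqrt m\,\Phi$ are i.i.d., centered and isotropic, with subgaussian norm $\psi\ge1$.

Running times count real arithmetic operations and Gaussian samples. We assume oracles for linear optimization over $\mathcal C$ and projection onto $\mathcal C$. For a polytope, we also assume that one can convert between a vertex and its index.

**Definition 1 (Directional Quantizer).** A *$k$-bit quantizer* is a random pair of maps $\mathrm{Enc}:\mathcal C\to\{0,1\}^k$ and $\mathrm{Dec}:\{0,1\}^k\to\mathcal C$. Let $Q=\mathrm{Dec}\circ\mathrm{Enc}$. The quantizer has *error $a$* if
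$$\mathbb E|\langle\mathbf x,Q(\theta)-\theta\rangle|\le a\qquad\text{for all }\theta\in\mathcal C,\ \|\mathbf x\|\le1.$$
It is *centered with error $a$* if, for all such $\theta$ and $\mathbf x$,
$$\mathbb E\langle\mathbf x,Q(\theta)-\theta\rangle^2\le a^2\quad\text{and}\quad\|\mathbb EQ(\theta)-\theta\|\le a^2.$$
Let $a_k(\mathcal C)$ be the infimum of the errors of $k$-bit quantizers.

**Claim 2.1.** *Every compact convex set satisfies $\Delta\le\sqrt{2\pi}\,w$ and $2^{-k}\Delta\le4a_k(\mathcal C)$.*

**Differential Privacy Background.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$$
for every event $S$ and all datasets $D,D'$ that differ in one record. The case $\delta=0$ is called $\epsilon$-privacy, or pure privacy.

**Theorem 2.2 (Dong et al., 2022).** *Suppose $T$ adaptively chosen vector queries, each of Euclidean sensitivity at most $S$, are answered with independent $\mathcal N(0,\sigma^2I)$ noise. Put $\mu=S\sqrt T/\sigma$. The transcript is $(\epsilon,\delta)$-private for $\delta=\mathbb E(1-e^{\epsilon-Y})_+$, where $Y\sim\mathcal N(\mu^2/2,\mu^2)$.*

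**Claim 2.3.** *If $k\ge1$ and $\mu=\epsilon/(2\sqrt k)$, then this $\delta$ is at most $\epsilon4^{-k}$.*

Both claims are proved in Appendix A.

## 3. Algorithm for the Compressed Setting

We first bound the effect of the projection. We then describe the mechanism, construct its quantizers, and state the main theorem. The proofs are in Appendix B.

**Theorem 3.1 (Liaw et al., 2017; Vershynin, 2018, Sections 8.5–8.6 and 9.1).** *Let $S\subseteq\mathbb R^d$ be bounded, let $\xi$ be a centered subgaussian vector, and let $u\ge1$. Each of the following holds with probability at least $1-2e^{-u^2}$:*
$$\sup_{\mathbf a\in S}\big|\|\Phi\mathbf a\|-\|\mathbf a\|\big|\lesssim\frac{\psi^2}{\sqrt m}\Big(w(S)+u\sup_{\mathbf a\in S}\|\mathbf a\|\Big),$$
$$\sup_{\mathbf a,\mathbf b\in S}\langle\xi,\mathbf a-\mathbf b\rangle\lesssim\|\xi\|_{\psi_2}\big(w(S)+u\operatorname{diam}S\big).$$

To ensure privacy for every $\Phi$, we clip the measurements. Define
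$$\tilde{\mathbf x}_i=\frac{\Phi\mathbf x_i}{\max\{1,\|\Phi\mathbf x_i\|\}},\qquad \mathcal L_{\rm comp}(\theta)=\frac1n\sum_i\ell(\langle\tilde{\mathbf x}_i,\Phi\theta\rangle;y_i),$$
and put
$$Z=\sup_{\mathcal C}|\mathcal L_{\rm comp}-\mathcal L|,\qquad w_\Phi=w(\Phi\mathcal C),\qquad\gamma=\frac{\psi^2(w+1)}{\sqrt m}.$$

**Lemma 3.2.** *If $\gamma\le1$, then $(\mathbb EZ^q)^{1/q}\lesssim q\gamma$ and $(\mathbb Ew_\Phi^q)^{1/q}\lesssim q\psi w$ for all $q\ge1$.*

For $\mathbf u\in\mathbb R^m$, let $v(\mathbf u)$ be an extreme point of $\mathcal C$ maximizing $\langle\mathbf u,\Phi\theta\rangle$, chosen without reference to the data. Let $\ell'$ be the right derivative of $\ell$ in its first argument.

> **Mechanism 1: QuantERM**
>
> **Input:** $\Phi$, the pairs $(\Phi\mathbf x_i,y_i)$, and a $k$-bit quantizer with independent randomness.
>
> 1. Set $\mu=\epsilon/(2\sqrt k)$, $T=\lceil(\mu n)^2\rceil$, $\sigma=2\sqrt T/(\mu n)$ and $\mathbf u_0=0$. For $t=1,\dots,T$, using fresh standard Gaussian vectors, compute
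> $$\theta_t=\frac1T\sum_{j=1}^Tv\big(\mathbf u_{t-1}+\sigma\sqrt{T-t+1}\,\mathbf g_{t,j}\big),$$
> $$G_t=\frac1n\sum_i\ell'(\langle\tilde{\mathbf x}_i,\Phi\theta_t\rangle;y_i)\,\tilde{\mathbf x}_i,\qquad\mathbf u_t=\mathbf u_{t-1}-G_t+\sigma\mathbf g_t.$$
> Let $\bar\theta=\frac1T\sum_t\theta_t$.
> 2. Set $\mathbf b=\mathrm{Enc}(\bar\theta)$. With probability $2^{-k}$, replace $\mathbf b$ by a uniformly random string.
> 3. **Return** $\theta^{\rm priv}=\mathrm{Dec}(\mathbf b)$.

Step 1 produces $\bar\theta$ as an average of extreme points, and the encoder may use this list.

**Lemma 3.3.** *For every $\Phi$, Step 1, including its list of extreme points, is $(\epsilon,\epsilon4^{-k})$-private. Moreover,*
$$\mathbb E[\mathcal L_{\rm comp}(\bar\theta)\mid\Phi]-\min_{\mathcal C}\mathcal L_{\rm comp}\le12\,w_\Phi\sqrt k/\nu.$$

Step 2 removes the additive privacy parameter. The quantizer is accurate along every fixed direction, so it is accurate along the features $\mathbf x_i$ even though it never sees them.

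**Proposition 3.4.** *Mechanism QuantERM is $\epsilon$-private for every $\Phi$. Given $\Phi$, its expected excess risk is at most*
$$2Z+12\,w_\Phi\sqrt k/\nu+E.$$
*Here $E=5a$ if the quantizer has error $a$. If the quantizer is centered with error $a$ and the loss is $H$-smooth, one may instead take $E=2Ha^2+2^{1-k}$.*

**Existence of Quantizers.** For polytopes we use the Gram–Schmidt walk.

**Theorem 3.5 (Bansal et al., 2018).** *Given vectors $\mathbf d_j$ of norm at most one, a polynomial-time randomized algorithm finds signs $\chi_j$ such that $\mathbb E\exp\langle\mathbf u,\sum_j\chi_j\mathbf d_j\rangle\le\exp(20\|\mathbf u\|^2)$ for every $\mathbf u$.*

**Lemma 3.6.** *For all positive integers $k,s,r$, the following quantizers exist and run in time polynomial in $d$ and their number of bits.*

1. *For every $\mathcal C$: $k$ bits and error $O(w/\sqrt k)$.*
2. *For a polytope with $N\ge2$ vertices: $s\lceil\log_2N\rceil$ bits, centered with error $8/s$. The encoder is given its input as any convex combination of vertices.*
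3. *For the unit trace-norm ball in $\mathbb R^{p\times p}$: $\Theta(rp\log(2rp))$ bits, centered with error $4r^{-3/2}$.*

Balancing the quantization error against the noise gives our main result.

**Theorem 3.7 (Utility of Mechanism QuantERM).** *Let $m\ge1$ and $\gamma=\psi^2(w+1)/\sqrt m$.*

1. *For every $\mathcal C$, a suitable quantizer gives an $\epsilon$-private mechanism with expected excess risk*
$$O\Big(\gamma+\psi\min_{k\ge1}\Big\{a_k(\mathcal C)+\frac{w\sqrt k}{\epsilon n}\Big\}\Big).$$

2. *Expected excess risk $O(\gamma+\psi R)$ is achievable under $\epsilon$-privacy in polynomial time, where:*

   (a) *for every $\mathcal C$, $R=w/\sqrt{\epsilon n}$;*

   (b) *for every polytope with $N\ge2$ vertices,*
   $$R=\min\{\kappa^{2/3},H^{1/5}\kappa^{4/5}\},\qquad\kappa=\frac{w\sqrt{\log N}}{\epsilon n};$$

   (c) *for the unit trace-norm ball in $\mathbb R^{p\times p}$,*
   $$R=\min\{\kappa^{3/4},H^{1/7}\kappa^{6/7}\},\qquad\kappa=\frac{p\sqrt{\log(2p\epsilon n)}}{\epsilon n}.$$

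3. *For $0<\delta\le1/2$, Step 1 alone gives $(\epsilon,\delta)$-privacy and expected excess risk $O(\gamma+\psi w\sqrt{\log(1/\delta)}/(\epsilon n))$.*

*For $0<\beta\le1/2$, each bound can be achieved with probability $1-\beta$ at the cost of a factor $O(\log^3(1/\beta))$.*

Part 2(b) extends beyond polytopes. Suppose every extreme point of $\mathcal C$ is within distance $\eta$ of one of $N$ given points of $\mathcal C$. Running the mechanism on their convex hull gives the same bound plus $\eta$.

## 4. Lower Bounds

All lower bounds in this section use the loss $\ell(t;y)=\phi_H(t-y)$, where
$$\phi_H(z)=\begin{cases}Hz^2/4,&|z|\le2/H,\\ |z|-1/H,&\text{otherwise,}\end{cases}\qquad\phi_\infty(z)=|z|.$$
This loss is convex, 1-Lipschitz and $H$-smooth. For $H=1$ it is a quarter of the squared loss on all feasible predictions. The *risk* of an algorithm is its largest expected excess risk over datasets.

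Theorems 4.1 and 4.2 hold even for algorithms that see the uncompressed data. The proofs are in Appendix C.

**Theorem 4.1.** *For every $\mathcal C$ and $H=\infty$, each $\epsilon$-private algorithm has risk at least $a_{\lceil6\nu\rceil}(\mathcal C)/6$.*

To interpret this, let $k(\alpha)$ be the least $k$ with $a_k(\mathcal C)\le\alpha$. Risk $\alpha$ requires $\nu\ge k(6\alpha)/7$. Conversely, once $\gamma\le\alpha$ and $\psi=O(1)$, risk $O(\alpha)$ is achievable when $\nu\ge\sqrt{k(\alpha)\cdot w^2/\alpha^2}$. Thus, up to constants in $\alpha$, a set permits $\nu\ll w^2/\alpha^2$ exactly when it permits $k(\alpha)\ll w^2/\alpha^2$. These two bounds do not determine the rate of every individual set. The next theorem shows that the upper bound is the right one for the families in Theorem 3.7.

**Theorem 4.2.** *Let $\nu\ge1024$ and $H\in[1,\infty]$.*

1. *Suppose $4\log\nu\le W^2\le\min\{\nu,\log N\}$, and put $\kappa=W\sqrt{\log N}/\nu$. There is a polytope in the unit ball, with dimension at most $2\nu$, width at most $W$ and at most $N$ vertices, on which every $\epsilon$-private algorithm has risk*
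$$\Omega\big(\min\{W/\sqrt\nu,\ \kappa^{2/3},\ H^{1/5}\kappa^{4/5}\}\big).$$
2. *On the unit $L_1$-ball with $d\ge2\nu^{2/3}$, every $\epsilon$-private algorithm has risk $\Omega(\min\{\nu^{-2/3},H^{1/5}\nu^{-4/5}\})$.*
3. *Suppose $p_0\le p\le\nu\le p^3/4$, where $p_0$ is an absolute constant. On the unit trace-norm ball, every $\epsilon$-private algorithm has risk $\Omega(\min\{(p/\nu)^{3/4},H^{1/7}(p/\nu)^{6/7}\})$.*

The compression term is necessary even without privacy.

**Proposition 4.3.** *Let $\Phi$ be Gaussian, and let $P_V$ be the orthogonal projection onto a subspace $V\subseteq\mathbb R^d$ of dimension $2m$. Every algorithm in the compressed setting has risk $\Omega(w(P_V\mathcal C)/\sqrt m)$.*

**Corollary 4.4.** *Assume the conditions of Theorem 4.2(1), with Gaussian $\Phi$ and $d\ge2\max\{m,\nu\}$. Over all $H$-smooth losses and all polytopes with width at most $W$ and at most $N$ vertices, the largest minimax risk of $\epsilon$-private compressed learning is*
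$$\Theta\left(\min\left\{1,\ \frac W{\sqrt m}+\min\Big\{\frac W{\sqrt\nu},\ \kappa^{2/3},\ H^{1/5}\kappa^{4/5}\Big\}\right\}\right).$$

Taking $N\ge e^\nu$ shows that Theorem 3.7(2a) is optimal among bounds that depend on $\mathcal C$ only through its width.

## 5. Algorithm for the Traditional Setting

When the original features are available, run Mechanism QuantERM with $\Phi=I_d$. Proposition 3.4 then applies with $Z=0$ and $w_\Phi=w$.

**Corollary 5.1.** *With uncompressed data, Theorem 3.7 holds with $\gamma=0$ and $\psi=1$.*

For example, the unit $L_1$-ball has $2d$ vertices and width $O(\sqrt{\log 2d})$. The Lasso and $L_1$-constrained logistic regression therefore have $\epsilon$-private excess risk $O((\log(2d)/\nu)^{4/5})$. The hinge and absolute losses have excess risk $O((\log(2d)/\nu)^{2/3})$.

**Comparison with Lower Bounds for General Convex Losses.** The generalized linear form is essential. On the unit $L_1$-ball with $d\ge17\nu$, the convex 1-Lipschitz loss $f(\theta;\mathbf z)=\|\theta-\mathbf z\|$ forces risk $\Omega(\nu^{-1/2})$ (Appendix C). Hence no guarantee for all convex Lipschitz losses can imply Theorem 3.7(2b), even one tailored to the constraint set.

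**Comparison with Earlier Upper Bounds.**

(1) *Kasiviswanathan and Jin (2016).* At their choices of $m$, Theorem 3.7 recovers their bounds. Proposition 4.3 shows that, in the worst case, a polynomial improvement requires more measurements. Their privacy term grows with $m$, so their analysis cannot benefit from additional measurements. Ours does not depend on $m$.

(2) *Asi et al. (2021) and Lin et al. (2025).* Their $\tilde O(\nu^{-1/2})$ bounds on the $L_1$-ball require smoothness, but allow general losses with gradients bounded only in $L_\infty$. For generalized linear losses with the Euclidean normalization used here, our rate is faster even without smoothness.

(3) *Talwar et al. (2014).* They state the uncompressed $(\epsilon,\delta)$-private rate $\tilde O(w/\nu)$ informally, and their theorem for nonsmooth losses depends on a choice of regularizer. Theorem 3.7(3) gives that rate for every set and for compressed data. We regard it as a step toward the pure privacy bounds.

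## Appendix A. Proofs for Section 2

**Proof of Claim 2.1.** The set contains a segment of length $\Delta$, whose width is $\Delta/\sqrt{2\pi}$. This gives the first inequality.

For the second, assume $\Delta>0$. Let $\theta$ be uniform on that segment and let $\mathbf x$ be its unit direction. For a fixed decoder, $\langle\mathbf x,Q(\theta)\rangle$ takes at most $2^k$ values. Hence $\Pr[|\langle\mathbf x,Q(\theta)-\theta\rangle|>t]\ge1-2^{k+1}t/\Delta$. Integrating over $t$ shows that the error is at least $2^{-k-2}\Delta$. ∎

**Proof of Claim 2.3.** Put $t=\epsilon/\mu-\mu/2\ge\frac74\sqrt k$. For a standard normal $g$,
$$\delta\le\mathbb E(Y-\epsilon)_+=\mu\,\mathbb E(g-t)_+\le\mu e^{-t^2/2}\le\epsilon e^{-49k/32}\le\epsilon4^{-k}.\qquad∎$$

## Appendix B. Proofs for Section 3

**Proof of Lemma 3.2.** The set $S_i=(\mathcal C\cup\{0\})+\{-\mathbf x_i,0,\mathbf x_i\}$ has radius at most 2 and width at most $w+2$. Let $\eta_i=\sup_{\mathbf a\in S_i}|\|\Phi\mathbf a\|-\|\mathbf a\||$. Theorem 3.1 gives $(\mathbb E\eta_i^q)^{1/q}\lesssim\sqrt q\,\gamma$.

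For $\theta\in\mathcal C$, polarization with the vectors $\theta\pm\mathbf x_i$ gives
$$|\langle\Phi\mathbf x_i,\Phi\theta\rangle-\langle\mathbf x_i,\theta\rangle|\le\eta_i(4+\eta_i)/2.$$
Also $\|\tilde{\mathbf x}_i-\Phi\mathbf x_i\|\le\eta_i$ and $\|\Phi\theta\|\le1+\eta_i$. Therefore $Z\le\frac1n\sum_i(3\eta_i+2\eta_i^2)$. Minkowski's inequality and $\gamma\le1$ give the first bound.

Fix $\theta_0\in\mathcal C$, so that $w_\Phi=\mathbb E_{\mathbf g}\sup_\theta\langle\Phi^\top\mathbf g,\theta-\theta_0\rangle$. For fixed $\mathbf g$, the vector $\Phi^\top\mathbf g$ is a sum of independent centered vectors and has subgaussian norm $O(\psi\|\mathbf g\|/\sqrt m)$. By Theorem 3.1 and Claim 2.1, the supremum has $L^q$ norm $O(\sqrt q\,\psi w\|\mathbf g\|/\sqrt m)$ over $\Phi$. Minkowski's inequality and $\mathbb E\|\mathbf g\|\le\sqrt m$ give the second bound. ∎

**Proof of Lemma 3.3.** *Privacy.* Fix the auxiliary vectors $\mathbf g_{t,j}$. Each $G_t$ is then an adaptively chosen query of sensitivity at most $2/n$. The list of extreme points is a function of the noisy answers. Apply Theorem 2.2 and Claim 2.3.

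*Utility.* Let $h(\mathbf u)=\max_{\theta\in\mathcal C}\langle\mathbf u,\Phi\theta\rangle$ and $h_\tau(\mathbf u)=\mathbb Eh(\mathbf u+\tau\mathbf g)$. For $\tau>0$,
$$\nabla h_\tau(\mathbf u)=\mathbb E\,\Phi v(\mathbf u+\tau\mathbf g).$$
The total variation distance between $\mathcal N(\mathbf u,\tau^2I)$ and $\mathcal N(\mathbf u',\tau^2I)$ is at most $\|\mathbf u-\mathbf u'\|/(\sqrt{2\pi}\,\tau)$. Since $\operatorname{diam}(\Phi\mathcal C)\le\sqrt{2\pi}\,w_\Phi$, the gradient $\nabla h_\tau$ is $(w_\Phi/\tau)$-Lipschitz.

Put $\tau_t=\sigma\sqrt{T-t}$ and $\mathbf p_t=\nabla h_{\tau_{t-1}}(\mathbf u_{t-1})$. Averaging over $\mathbf g_t$ and using $\|G_t\|\le1$ gives
$$\mathbb E_{\mathbf g_t}h_{\tau_t}(\mathbf u_t)=h_{\tau_{t-1}}(\mathbf u_{t-1}-G_t)\le h_{\tau_{t-1}}(\mathbf u_{t-1})-\langle G_t,\mathbf p_t\rangle+\frac{w_\Phi}{2\tau_{t-1}}.$$
Given $\mathbf u_{t-1}$, the vector $\Phi\theta_t$ is an average of $T$ independent points of $\Phi\mathcal C$ with mean $\mathbf p_t$. Hence $\mathbb E\|\Phi\theta_t-\mathbf p_t\|\le3w_\Phi/\sqrt T$.

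Sum over $t$, using $h_{\tau_0}(0)=\sigma\sqrt T\,w_\Phi$ and $\sum_t1/(2\tau_{t-1})\le\sqrt T/\sigma$:
$$\mathbb Eh(\mathbf u_T)\le-\sum_t\mathbb E\langle G_t,\Phi\theta_t\rangle+w_\Phi\sqrt T\,(\sigma+3+1/\sigma).$$
For every fixed $\theta\in\mathcal C$, we also have $\mathbb Eh(\mathbf u_T)\ge\mathbb E\langle\mathbf u_T,\Phi\theta\rangle=-\sum_t\mathbb E\langle G_t,\Phi\theta\rangle$. Convexity now yields
$$\mathbb E\mathcal L_{\rm comp}(\bar\theta)-\mathcal L_{\rm comp}(\theta)\le\frac1T\sum_t\mathbb E\langle G_t,\Phi(\theta_t-\theta)\rangle\le\frac{w_\Phi(\sigma+3+1/\sigma)}{\sqrt T}\le\frac{6w_\Phi}{\mu n}.$$
The last step uses $\sigma/\sqrt T=2/(\mu n)$, $\sqrt T\ge\mu n$ and $\sigma\ge2$. ∎

**Proof of Proposition 3.4.** Fix the randomness of the quantizer, and let $P_D$ be the law of $\mathrm{Enc}(\bar\theta)$ on dataset $D$. By Lemma 3.3, neighboring datasets satisfy, for every string $\mathbf b$,
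$$(1-2^{-k})P_D(\mathbf b)+4^{-k}\le e^\epsilon(1-2^{-k})P_{D'}(\mathbf b)+(1+\epsilon)4^{-k}\le e^\epsilon\big[(1-2^{-k})P_{D'}(\mathbf b)+4^{-k}\big].$$
The left side is the probability that Step 2 produces $\mathbf b$. This proves $\epsilon$-privacy.

Given $\Phi$, the expected excess risk of $\bar\theta$ is at most $2Z+12w_\Phi\sqrt k/\nu$. Since the loss is 1-Lipschitz, quantization increases the expected loss of each record by at most $a$. In the smooth and centered case, the inequality
$$\ell(t+z;y)\le\ell(t;y)+\ell'(t;y)z+Hz^2/2$$
bounds the increase by $a^2+Ha^2/2\le2Ha^2$. The random replacement adds at most $2^{-k}\Delta\le\min\{4a,2^{1-k}\}$, by Claim 2.1. ∎

**Proof of Lemma 3.6(1).** The encoder and decoder share a point $\theta_0\in\mathcal C$ and independent standard Gaussian vectors. Stage $j\ge1$ uses $4^j$ fresh vectors $\mathbf g_l$. With $\mathbf u=\theta-\theta_{j-1}$, the encoder sends

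- the value $\rho$ obtained by rounding $\|\mathbf u\|$ down to a multiple of $2^{-j}\Delta$;
- the signs $\chi_l=\operatorname{sign}\langle\mathbf g_l,\mathbf u\rangle\in\{\pm1\}$.

Both parties compute $\hat{\mathbf u}=\rho\sqrt{\pi/2}\,4^{-j}\sum_l\chi_l\mathbf g_l$. They let $\theta_j$ be the projection of $\theta_{j-1}+\hat{\mathbf u}$ onto $\mathcal C$.

Condition on the earlier stages. Then $\bar{\mathbf u}=\mathbb E\hat{\mathbf u}$ equals $\rho\mathbf u/\|\mathbf u\|$, or zero if $\mathbf u=0$. Thus $\|\bar{\mathbf u}-\mathbf u\|\le2^{-j}\Delta$. The optimality condition for the projection gives $\|\theta_j-\theta\|^2\le\langle\hat{\mathbf u}-\mathbf u,\theta_j-\theta\rangle$, and hence
$$\|\theta_j-\theta\|^2\le2\sup_{\theta'\in\mathcal C}\langle\hat{\mathbf u}-\bar{\mathbf u},\theta'-\theta\rangle+4^{-j}\Delta^2.$$
Multiplying $\chi_l\mathbf g_l$ by an independent random sign gives a standard Gaussian vector. By symmetrization, the expected supremum is therefore at most $\rho\Lambda2^{-j}$, where $\Lambda=\sqrt{2\pi}\,w\ge\Delta$.

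Writing $e_j^2=\mathbb E\|\theta_j-\theta\|^2$, we obtain
$$e_0\le\Lambda,\qquad e_j^2\le2\Lambda2^{-j}e_{j-1}+\Lambda^24^{-j}.$$
Induction gives $e_j\le5\Lambda2^{-j}$. The first $J$ stages use at most $\sum_{j\le J}(4^j+j+1)\le4^{J+1}$ bits. Take the largest $J$ with $4^{J+1}\le k$, or $J=0$ if $k<4$, and output $\theta_J$. Invalid strings decode to $\theta_0$. ∎

**Proof of Lemma 3.6(2).** Let $M=s2^{\lceil\log_2s\rceil}\ge s^2$. Draw $M$ independent vertices from the convex combination representing $\theta$. Their average is unbiased and has variance at most $1/s^2$ along every unit direction.

Now halve the list repeatedly. Given $\mathbf v_1,\dots,\mathbf v_{2M'}$, apply Theorem 3.5 to $\mathbf d_j=(\mathbf v_{2j}-\mathbf v_{2j-1})/2$. Keep $\mathbf v_{2j}$ if $\chi_j=1$, and keep $\mathbf v_{2j-1}$ otherwise. The average changes by $\sum_j\chi_j\mathbf d_j/M'$. Expanding the bound of Theorem 3.5 around $\mathbf u=0$ shows that this change has conditional mean zero and directional variance at most $40/M'^2$.

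Stop at $s$ vertices and send their indices. The decoder returns their average, reading any invalid index as a fixed vertex. The successive averages form a martingale. The output is therefore unbiased, with directional variance at most
$$\frac1{s^2}+\frac{40}{s^2}\sum_{i\ge0}4^{-i}\le\frac{64}{s^2}.\qquad∎$$

**Proof of Lemma 3.6(3).** Write the singular value decomposition as $\Theta=\sum_j\sigma_j\mathbf u_j\mathbf v_j^\top$, with $\sigma_1\ge\sigma_2\ge\cdots$. Since $\sum_j\sigma_j\le1$, we have $\sigma_j\le1/r$ for $j>r$.

Form $U\in\mathbb R^{p\times2r}$ as follows. Its first $r$ columns are $\sqrt{\sigma_j}\,\mathbf u_j$ for $j\le r$, padded with zeros if $r>p$. Its other columns are $r^{-1/2}\sum_{j>r}\xi_{lj}\sqrt{\sigma_j}\,\mathbf u_j$ for $l\le r$, with independent random signs $\xi_{lj}$. Form $V$ from the $\mathbf v_j$ using the same signs. Then $\|U\|^2=\|V\|^2=\sum_j\sigma_j\le1$ and $\mathbb EUV^\top=\Theta$.

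For $\|X\|\le1$, put $X_{ij}=\mathbf u_i^\top X\mathbf v_j$. The products $\xi_{li}\xi_{lj}$ with $i<j$ are orthonormal, so
$$\mathbb E\langle X,UV^\top-\Theta\rangle^2=\frac1r\sum_{r<i<j}\sigma_i\sigma_j(X_{ij}+X_{ji})^2\le\frac2{r^3}.$$

Round every entry of $U$ and $V$ toward zero to a multiple of $r^{-3}/\sqrt{2rp}$, and send the rounded factors. This takes $\Theta(rp\log(2rp))$ bits. Both factors still have norm at most one, so their product has trace norm at most one. The decoder returns this product, or zero if the string does not describe two such factors.

Rounding moves each factor by at most $r^{-3}$ and the product by at most $2r^{-3}$. The bias is thus at most $2r^{-3}$. The root mean square directional error is at most $\sqrt2\,r^{-3/2}+2r^{-3}\le4r^{-3/2}$. ∎

**Proof of Theorem 3.7.** Excess risk never exceeds 2. We may therefore assume $\gamma\le1$ and, in parts 2(b) and 2(c), $\kappa\le1$. Lemma 3.2 and Proposition 3.4 bound the expected excess risk by
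$$O\big(\gamma+\psi w\sqrt k/\nu+E\big).$$
This proves part 1. For part 2(a), use Lemma 3.6(1) with $k=\lceil\nu\rceil$.

For part 2(b), Lemma 3.6(2) gives $w\sqrt k/\nu\lesssim\kappa\sqrt s$ and $E\lesssim\min\{1/s,H/s^2\}$. Here we used $2^{-k}\le2^{-s}\lesssim s^{-2}$. Choose
$$s=\big\lceil\min\{\kappa^{-2/3},(H/\kappa)^{2/5}\}\big\rceil.$$

For part 2(c), the width is the expected operator norm of a Gaussian matrix, which is at most $2\sqrt p$. Choose
$$r=\big\lceil\min\{\kappa^{-1/2},(H/\kappa)^{2/7}\}\big\rceil\lesssim\nu.$$
Lemma 3.6(3) gives $w\sqrt k/\nu\lesssim\kappa\sqrt r$ and $E\lesssim\min\{r^{-3/2},Hr^{-3}\}$, as required.

If either choice uses more than $\nu$ bits, then $w/\sqrt\nu\le w\sqrt k/\nu\lesssim R$, and we use part 2(a) instead. So $k\le n$ always suffices, and the running time is polynomial in $n$, $m$ and $d$.

Part 3 follows from Lemmas 3.2 and 3.3 with $k=\lceil\log_2(1/\delta)\rceil$.

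For the last assertion, let $J=\lceil\log_2(3/\beta)\rceil$. Run $J$ independent copies with the same $\Phi$ and budgets $(\epsilon/2J,\delta/J)$, keeping the same number of bits in the pure case. Call the outputs $\theta^{(j)}$. Select one using the exponential mechanism (McSherry & Talwar, 2007), with budget $\epsilon/2$ and costs $\mathcal L_{\rm comp}(\theta^{(j)})-\mathcal L_{\rm comp}(\theta^{(1)})$. These costs have sensitivity at most $\frac2n\max_j\|\Phi(\theta^{(j)}-\theta^{(1)})\|\lesssim w_\Phi/n$. Privacy follows by composition.

Each of the following fails with probability at most $\beta/3$:

- $Z\lesssim J\gamma$ and $w_\Phi\lesssim J\psi w$, by Lemma 3.2 with $q=J$.
- Some copy has excess risk at most twice its expectation given $\Phi$, by Markov's inequality and conditional independence.
- The selected cost is within $O(Jw_\Phi/\nu)$ of the smallest cost.

When all three hold, selection adds at most $2Z+O(Jw_\Phi/\nu)$ to the excess risk of the best copy. The total is $O(J^3)$ times the stated bound. ∎

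## Appendix C. Proofs for Sections 4 and 5

**Proof of Theorem 4.1.** Let $\mathcal A$ have risk $\alpha$, and let $\pi$ be its output law on some fixed dataset. Let $\mathcal P$ be the set of probability measures $\lambda$ on $\mathcal C$ with $\lambda\le e^\nu\pi$. This set is convex and weakly compact. By group privacy, it contains every output law of $\mathcal A$.

Fix $\theta\in\mathcal C$ and a distribution $P$ on the unit ball. Let $D$ consist of independent records $(\mathbf x_i,\langle\mathbf x_i,\theta\rangle)$ with $\mathbf x_i\sim P$, so that $\min\mathcal L=0$. Let $\lambda\in\mathcal P$ be the marginal law of $\mathcal A(D)$. Resampling record $i$ makes the output independent of $\mathbf x_i$, and changes its conditional law by a factor of at most $e^\epsilon$. Averaging over $i$ gives
$$\mathbb E_{(\mathbf x,\theta')\sim P\times\lambda}|\langle\mathbf x,\theta'-\theta\rangle|\le e^\epsilon\,\mathbb E\mathcal L(\mathcal A(D))\le e\alpha.$$
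The left side is bilinear and weakly continuous in $(P,\lambda)$. By the minimax theorem, a single $\lambda_\theta\in\mathcal P$ satisfies this bound for every $\mathbf x$ in the unit ball.

Let $k=\lceil6\nu\rceil$, and draw a shared list of $2^k$ independent points from $\pi$. The encoder accepts each point with probability $e^{-\nu}\,d\lambda_\theta/d\pi$ and sends the first accepted index. If none is accepted, it sends any index. An accepted point has law $\lambda_\theta$, and the probability of no acceptance is at most
$$\exp(-2^ke^{-\nu})\le\exp(-2^{3k/4})\le2^{-k}/8.$$
Measurability in $\theta$ can be ensured by first rounding to an arbitrarily fine finite net. By Claim 2.1,
$$a_k(\mathcal C)\le e\alpha+2^{-k}\Delta/8\le e\alpha+a_k(\mathcal C)/2.$$
Hence $a_k(\mathcal C)\le6\alpha$. ∎

The instances for Theorem 4.2 have two parts. Many fixed records, which we call *anchors*, force the solution to have large support or rank. A few variable records then select one of exponentially many such solutions.

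**Lemma C.1.** *Let $(\mathbf z_j,y_j)$, $j\le M$, be admissible records, where $M\le n/2$. Let $(\mathbf x,\theta_{\mathbf x})$ be a random pair such that $\|\mathbf x\|\le1$, the point $\theta_{\mathbf x}$ maximizes $\langle\mathbf x,\cdot\rangle$ over $\mathcal C$, and $\langle\mathbf z_j,\theta_{\mathbf x}\rangle=y_j$ for all $j$. Let $\eta,\zeta>0$ and $1\le K\le\nu/2$. Suppose every fixed $\theta\in\mathcal C$ satisfies*
$$\frac1M\sum_j|\langle\mathbf z_j,\theta\rangle-y_j|\le\eta\quad\Longrightarrow\quad\Pr_{\mathbf x}[\langle\mathbf x,\theta_{\mathbf x}-\theta\rangle\le\zeta]\le e^{-2K}.$$
*Then every $\epsilon$-private algorithm has risk $\Omega(\min\{\eta,H\eta^2,\zeta K/\nu\})$.*

*Proof.* Put $b=\lfloor K/\epsilon\rfloor\le n/2$. Let $D_{\mathbf x}$ contain $\lfloor n/2M\rfloor$ copies of each anchor and $b$ copies of $(\mathbf x/2,1)$, padded with records $(0,0)$. The point $\theta_{\mathbf x}$ minimizes the loss of every record over $\mathcal C$.

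The function $t\mapsto\phi_H(t-1)$ has slope at most $-1/4$ on $[-1/2,1/2]$. Also $b/n\ge K/(2\nu)$, and the anchors make up at least a quarter of the dataset. By Jensen's inequality, the excess risk of $\theta$ is at least
$$\frac14\phi_H\Big(\frac1M\sum_j|\langle\mathbf z_j,\theta\rangle-y_j|\Big)+\frac K{16\nu}\langle\mathbf x,\theta_{\mathbf x}-\theta\rangle.$$
Both terms are nonnegative. Set $\alpha=\min\{\phi_H(\eta)/4,\ \zeta K/(16\nu)\}$. By hypothesis, any fixed $\theta$ has excess risk at most $\alpha$ on $D_{\mathbf x}$ with probability at most $e^{-2K}$.

Every $D_{\mathbf x}$ is within $b$ replacements of one fixed dataset. By group privacy, the algorithm achieves excess risk at most $\alpha$ with probability at most $e^{\epsilon b-2K}\le1/2$, averaged over $\mathbf x$. Its risk is therefore at least $\alpha/2$. Finally, $\phi_H(\eta)\ge\frac14\min\{\eta,H\eta^2\}$. ∎

**Proof of Theorem 4.2(1) and (2).** For integers $s,q\ge1$ and $\rho\in(0,1]$, let $\mathcal C_{s,q,\rho}$ consist of the points
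$$\theta=\frac1{\sqrt2}\Big(\mathbf c,\frac\rho{\sqrt q}B\Big),\qquad\mathbf c\in\mathbb R^s,\quad B\in\mathbb R^{s\times q},\quad\sum_jt_j\le1,$$
where $t_j=\max\{|c_j|,\max_l|B_{jl}|\}$. This polytope lies in the unit ball and has $s2^{q+1}$ vertices. Applying the Gaussian maximal inequality to the two components gives
$$w(\mathcal C_{s,q,\rho})\le\sqrt{\log2s}+\rho\sqrt{\log(s2^{q+1})}.\tag{1}$$

Use the anchors $\mathbf z_j=(\mathbf e_j,0)$ with labels $y_j=1/(\sqrt2\,s)$. For a uniformly random sign matrix $\xi\in\{\pm1\}^{s\times q}$, let $\mathbf x=(0,\xi/\sqrt{sq})$. Then
$$\langle\mathbf x,\theta\rangle=\frac\rho{\sqrt{2s}}\cdot\frac{\langle\xi,B\rangle}q\le\frac\rho{\sqrt{2s}}.$$
Equality holds at $c_j=1/s$ and $B=\xi/s$, and this point fits every anchor.

Take $\eta=1/(4\sqrt2\,s)$ and $\zeta=\rho/(4\sqrt{2s})$. The anchor condition of Lemma C.1 becomes $\sum_j|c_j-1/s|\le1/4$, and its event becomes $\langle\xi,B\rangle\ge3q/4$. Since $\sum_jt_j\le1$ and $t_j\ge c_j$,
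$$\sum_j(t_j-1/s)_+\le\sum_j(1/s-t_j)_+\le1/4.$$
Clip the entries of $B$ to $[-1/s,1/s]$ to obtain $B'$. The total absolute change is at most $q/4$, so the event implies $\langle\xi,B'\rangle\ge q/2$. Since $\|B'\|^2\le q/s$, Hoeffding's inequality bounds its probability by $e^{-sq/8}$.

Thus, whenever $16\le sq\le\nu$ and $s\le n/2$, Lemma C.1 with $K=sq/16$ gives risk
$$\Omega\Big(\min\Big\{\frac1s,\ \frac H{s^2},\ \frac{\rho q\sqrt s}\nu\Big\}\Big).\tag{2}$$

For part 1, put $L=\min\{\log N,\nu\}$ and $\kappa'=W\sqrt L/\nu\le1$. Choose
$$q=\lfloor L\rfloor,\qquad\rho=\frac W{2\sqrt L},\qquad s=\big\lfloor\min\{\nu/L,\ \kappa'^{-2/3},\ (H/\kappa')^{2/5}\}\big\rfloor\ge1.$$
Because $L\ge W^2\ge4\log\nu$, we have $q\ge16$, $sq\le\nu$, $2s\le\nu$, and
$$\log(s2^{q+1})\le L/4+L\log2\le L.$$
The polytope therefore has at most $N$ vertices and dimension $s+sq\le2\nu$. By (1), its width is at most $W$.

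Our choice of $s$ makes both $1/s$ and $H/s^2$ at least $\kappa'\sqrt s$. So (2) is
$$\Omega(\kappa'\sqrt s)=\Omega\big(\min\{W/\sqrt\nu,\ \kappa'^{2/3},\ H^{1/5}\kappa'^{4/5}\}\big).$$
If $L=\log N$, then $\kappa'=\kappa$. Otherwise $\kappa'=W/\sqrt\nu\le1$ and the minimum equals $W/\sqrt\nu$. Part 1 follows in both cases.

For part 2, the polytope $\mathcal C_{s,1,1}$ is a rotation of the unit $L_1$-ball in $\mathbb R^{2s}$. Apply (2) with $s=\lfloor\min\{\nu^{2/3},(H\nu)^{2/5}\}\rfloor\ge16$. For $d>2s$, pad the features with zeros. The first $2s$ coordinates of any feasible output then form a feasible output for the smaller problem, with the same excess risk. ∎

**Proof of Theorem 4.2(3).** We use two known facts.

- (Kashin, 1977.) For an absolute constant $c>0$, each $\mathbb R^q$ has two orthonormal bases whose union $\mathbf z_1,\dots,\mathbf z_{2q}$ satisfies $\sum_j|\langle\mathbf z_j,\mathbf a\rangle|\ge c\sqrt q\,\|\mathbf a\|$ for all $\mathbf a$.
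- (Meckes, 2019, Theorem 5.17.) If $f$ is $L$-Lipschitz on $SO(q)$ in Frobenius norm, then $\Pr[f\ge\mathbb Ef+t]\le\exp(-(q-2)t^2/(24L^2))$ under Haar measure.

Let
$$r=\big\lfloor\min\{(\nu/p)^{1/2},(H\nu/p)^{2/7}\}\big\rfloor.$$
The hypotheses give $1\le r\le p/2$, $rp\le\nu$ and $2r^2\le n/2$. All features will be supported on the first $r$ rows. Write those rows of a feasible matrix as $[A,B]$, with $A\in\mathbb R^{r\times r}$. Then $\|[A,B]\|_*\le1$.

Let $U$ consist of the first $r$ rows of a Haar-distributed element of $SO(p-r)$. Padding with zero rows, put
$$X=\frac{[I,U]}{\sqrt{2r}},\qquad\Theta_X=\frac{[I,U]}{\sqrt2\,r}.$$
We have $\|X\|=1$, $\|\Theta_X\|_*=1$, and $\langle X,\Theta_X\rangle=r^{-1/2}=\|X\|_{\rm op}$. So $\Theta_X$ maximizes $\langle X,\cdot\rangle$ over the trace-norm ball.

Use the $2r^2$ Kashin vectors of $\mathbb R^{r\times r}$ as anchors, labeled by their inner products with $A_0=I/(\sqrt2\,r)$. The mean anchor error is at least
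$$\frac{c\|A-A_0\|}{2r}\ge\frac{c\|A-A_0\|_*}{2r^{3/2}}.$$
With $\eta=c\,r^{-3/2}/200$, the anchor condition therefore implies $\|A-A_0\|_*\le0.01$. Take $\zeta=0.01\,r^{-1/2}$. The event in Lemma C.1 then implies
$$\langle U,B\rangle\ge0.99\sqrt2-\operatorname{tr}A\ge0.68.$$

We next show that the large singular values of $B$ cannot account for this correlation. Write $B=\sum_j\sigma_j\mathbf u_j\mathbf v_j^\top$, and let $P=\sum\mathbf u_j\mathbf u_j^\top$ and $V=\sum\mathbf u_j\mathbf v_j^\top$, both summed over $\sigma_j>10/r$. The rank of $P$ is at most $r/10$. The matrix $[I-P,V]$ has orthonormal rows, so
$$1\ge\langle I-P,A\rangle+\|PB\|_*\ge0.9/\sqrt2-0.01+\|PB\|_*.$$
Hence $\|PB\|_*\le0.38$, and the event implies $\langle U,(I-P)B\rangle\ge0.3$.

Now $\|(I-P)B\|^2\le10/r$ and $\mathbb EU=0$. By the concentration inequality, the event has probability at most $e^{-2K}$, where $K=c'rp$ for an absolute constant $0<c'\le1/2$. For $p_0$ large enough, $1\le K\le\nu/2$. Lemma C.1 gives risk
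$$\Omega\big(\min\{r^{-3/2},\ Hr^{-3},\ p\sqrt r/\nu\}\big).$$
By the choice of $r$, the third term is the smallest and has the claimed order. ∎

**Proof of Proposition 4.3.** Let $\mathbf x$ be uniform on the unit sphere of $V$, independently of $\Phi$. Take $n$ copies of $(\mathbf x/2,1)$, and let $h(\mathbf x)=\max_{\theta\in\mathcal C}\langle\mathbf x,\theta\rangle$. As in Lemma C.1, the output $\hat\theta$ has excess risk at least $\frac18(h(\mathbf x)-\langle\mathbf x,\hat\theta\rangle)$.

Let $P$ project onto the row space of $\Phi P_V$, which is a uniformly random $m$-dimensional subspace of $V$. Given $\Phi$, the reflection $\mathbf x\mapsto2P\mathbf x-\mathbf x$ preserves both the law of $\mathbf x$ and the observation $\Phi\mathbf x$. Therefore
$$\mathbb E\langle\mathbf x,\hat\theta\rangle=\mathbb E\langle P\mathbf x,\hat\theta\rangle\le\mathbb Eh(P\mathbf x).$$
The law of $P\mathbf x$ is rotation invariant in $V$, and $\mathbb E\|P\mathbf x\|^2=1/2$. Hence $\mathbb Eh(P\mathbf x)\le2^{-1/2}\,\mathbb Eh(\mathbf x)$. Since $\mathbb Eh(\mathbf x)\ge w(P_V\mathcal C)/\sqrt{2m}$, some fixed $\mathbf x$ gives the claimed risk. ∎

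**Proof of Corollary 4.4.** The upper bound follows from Theorem 3.7(2a) and (2b), together with the trivial bound 2. Theorem 4.2(1) gives the privacy term of the lower bound.

For the compression term, take the cube $[-q^{-1/2},q^{-1/2}]^q$ with $q=\min\{\lfloor W^2\rfloor,2m\}$. It has $2^q\le N$ vertices and width $\sqrt{2q/\pi}\le W$, and it lies in a subspace of dimension $2m$. Proposition 4.3 gives risk $\Omega(\min\{1,W/\sqrt m\})$. The larger of the two lower bounds is at least half their sum. ∎

**Proof of the separation in Section 5.** Let $s=\lceil16\nu\rceil\le d$. Take $n$ copies of $\mathbf z=\xi/s$, where $\xi$ is uniform on $\{\pm1\}^s$ and padded with zeros. If $\|\theta-\mathbf z\|\le1/(2\sqrt s)$, then the signs of $\theta$ and $\xi$ disagree in at most $s/4$ of the first $s$ coordinates. For fixed $\theta$, Hoeffding's inequality bounds the probability of this by $e^{-s/8}\le e^{-2\nu}$. By group privacy, an $\epsilon$-private algorithm achieves this accuracy with probability at most $e^{-\nu}\le1/2$. Its risk is therefore at least $1/(4\sqrt s)=\Omega(\nu^{-1/2})$. ∎
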